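# The Total Weight of Greedily Fitted Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sum of the mixing ratios obtained when normal components are fitted to a probability density one at a time, each by global minimization of the integrated square error of the residual over the mean, the covariance and a non-negative ratio. The density is treated as known, and the error is measured in a scale of weighted norms that includes the Chebyshev, Legendre and Euclidean metrics. The sum exceeds one unless the density is itself normal, and its worst-case size depends strongly on the dimension. Over densities that are bounded by $\Lambda$, have Lipschitz constant at most $\Lambda^6$ and have Gaussian decay outside a fixed cube, the largest sum is of order $\log\Lambda$ on the line, $\Lambda^{1/3+o(1)}$ in the plane and $\Lambda^{1/2+o(1)}$ in every higher dimension. All three rates are attained by finite normal mixtures. The planar upper bound rests on the two-ends Furstenberg inequality of Wang and Wu.

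## 1 Introduction

Mixture models are a standard tool for finding clusters in data, but the number of clusters is seldom known in advance. An appealing way around this difficulty is to extract the components one at a time. The integrated square error is well suited to the task, because its minimizer tends to describe one cluster and ignore the others (Scott, 2001), particularly when the weight of the component is left free (Scott, 2004).

Mäkinen and Holmström (2017) built a clustering method on this idea. Their Algorithm 3.1 represents the data by a Legendre series, fits one weighted normal density, subtracts it and repeats. One of the stopping rules they propose is to continue until the sum of the fitted mixing ratios approaches one. Nothing in the algorithm constrains this sum, however. The question we ask is what the ratios actually add up to.

The procedure is a form of matching pursuit (Mallat and Zhang, 1993). When coefficients of both signs are allowed, matching pursuit converges to its target (Jones, 1987), and its worst-case rate is known (Klusowski and Siegel, 2023). With positive coefficients only, it can diverge for an abstract dictionary (Borodin, 2021). For Gaussians, Zickert and Yarman (2019) found in experiments that plain matching pursuit did not give good approximations, and they therefore readjust the earlier components at every step. The greedy estimator of Li and Barron (2000) keeps the sum equal to one by shrinking the earlier ratios. We are not aware of any earlier upper or lower bound on the growth of the sum when fitted components are left unchanged.

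We determine this growth in every dimension, up to lower order factors, for the large-sample form of the algorithm with exact global minimization. For suitably regular densities bounded by $\Lambda$, the worst-case sum grows like $\log \Lambda$ on the line, like $\Lambda^{1/3}$ in the plane and like $\Lambda^{1/2}$ from dimension three onwards. The polynomial growth occurs even when the model is correct and the clusters are arbitrarily well separated. It is caused by long, thin components that follow rows of clusters, and this turns the problem into one of incidence geometry.

Section 2 states the results and Section 3 describes the extremal mixtures. General properties of the algorithm are derived in Appendix A. The upper and lower bounds are proved in Appendices B and C, respectively.

## 2 The method and its total weight

### 2.1 An outline of the approach

Mäkinen and Holmström map each coordinate to $[-1,1]$ by the inverse of $\phi(u)=u/\sqrt{1-u^2}$ and measure errors with the ultraspherical weight $(1-u^2)^\alpha$. In the original coordinates of $\mathbb R^k$ this gives the inner product

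$$\langle f,g\rangle=\int fgw,\qquad w(x)=\prod_{j=1}^k(1+x_j^2)^{3/2-\alpha}. \tag{1}$$

We fix any $\alpha\in(-1,3/2]$, so that $w\ge1$. The values $-1/2$, $0$ and $3/2$ give the Chebyshev, Legendre and Euclidean metrics. The norm of (1) is denoted by $\|\cdot\|$ and the unweighted one by $\|\cdot\|_2$.

Let $f$ be a probability density with $\|f\|<\infty$, and let $\mathcal G$ be the set of non-degenerate normal densities. Replacing the polynomial approximations in Algorithm 3.1 by their limits, we start from $F_0=0$ and set

$$(p_i,g_i)\in\operatorname*{arg\,min}_{p\ge0,\ g\in\mathcal G}\|f-F_{i-1}-pg\|,\qquad F_i=F_{i-1}+p_ig_i. \tag{2}$$

The individual ratios are not bounded from above. The iteration ends if $p_i=0$ and otherwise continues indefinitely. We call any such sequence a *run*, and

$$W=\sum_i p_i$$

its *total weight*. All results hold for every run, however ties are broken. Positive constants $c$ and $C$ depend only on $k$ and $\alpha$, and on $\varepsilon$ where it appears.

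The upper bounds rest on two observations. First, components that are placed where the current fit is low cannot overlap much. Second, a globally optimal component cannot draw its support from a few thin slices of $f$, since a narrower component would then have done better. The first is a packing condition. The second is the kind of non-concentration required in Furstenberg-type estimates, and we derive it by stopping a Brownian motion.

### 2.2 The limit of the fit

We begin with an elementary fact.

**Theorem 2.1.** *The functions $F_i$ converge in norm to a function $F$ with $F\ge f$ almost everywhere. If $f$ is not a normal density, then $W>1$ and $\inf_i\|f-F_i\|>0$.*

Thus $W-1$ is the $L^1$-error of the completed fit. No stopping rule recovers $f$, even if $f$ is a mixture of two distinct normal densities.

### 2.3 The size of the total weight

To fix the scale we use the tail condition

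$$f(x)\le e^{-|x|^2}\quad\text{for } x\notin[-1,1]^k. \tag{3}$$

It holds in particular for all densities supported in the cube.

**Theorem 2.2.** *Suppose that $f$ satisfies (3).*

*(i) In every dimension, $W\le C\left(1+\int f^2\right)^{1/2}$.*

*(ii) If $k=1$, then $W\le C\left(1+\int f\log^+f\right)$.*

*(iii) If $k=2$, $f\le\Lambda$ and $f$ has Lipschitz constant at most $L$, where $2\le\Lambda\le L$, then $W\le CL^\varepsilon\Lambda^{1/3}$ for every $\varepsilon>0$.*

For univariate mixtures there is also a bound that involves neither the locations nor the scales of the components.

**Theorem 2.3.** *Let $k=1$ and $\alpha=3/2$. If $f$ is a mixture of $K$ normal densities with ratios $\pi_1,\dots,\pi_K$, then*

$$W\le C\Big(1+\sum_{j=1}^K\pi_j\log\frac1{\pi_j}\Big)\le C(1+\log K).$$

Let $\mathcal F_k(\Lambda)$ consist of the densities that satisfy (3), are bounded by $\Lambda$ and have Lipschitz constant at most $\Lambda^6$.

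**Theorem 2.4.** *For every sufficiently large $\Lambda$, the class $\mathcal F_k(\Lambda)$ contains a mixture of $K$ normal densities, with equal ratios and a common covariance matrix, for which*

$$W\ge\begin{cases}c\log\Lambda,&k=1,\\ c\,\Lambda^{1/3},&k=2,\\ c\,\Lambda^{1/2}(\log\Lambda)^{-(k+3)/4},&k\ge3.\end{cases}$$

*Here $K\to\infty$ as $\Lambda\to\infty$, and these mixtures have $W\ge c\log K$ for $k=1$ and $W\ge cK^{1/21}$ for $k\ge2$.*

The exponent $1/21$ has not been optimized. It shows that Theorem 2.3, whose order is sharp, has no analogue in higher dimensions. Theorems 2.2 and 2.4 together answer our question.

**Corollary 2.5.** *As $\Lambda\to\infty$, the supremum of $W$ over $\mathcal F_k(\Lambda)$ is of exact order $\log\Lambda$ for $k=1$. It is $\Lambda^{1/3+o(1)}$ for $k=2$ and $\Lambda^{1/2+o(1)}$ for $k\ge3$.*

## 3 Examples

This section explains informally where the three rates come from. The proofs are in Appendix C.

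### 3.1 Clusters on a Cantor set

Place $2^n$ clusters of width $3^{-n}$ at the points of the $n$th stage of the Cantor construction. The Cantor set has dimension greater than $1/2$, and so the square error criterion prefers a component that covers a group of clusters to one that covers a smaller subgroup. The algorithm therefore works from coarse scales to fine ones. At each scale it spills a fixed amount of weight into the gaps, and this weight is never withdrawn. The $n$ scales give a total of order $n$, that is, of order $\log\Lambda$.

### 3.2 Clusters on a lattice

Now place clusters of radius $\rho$ on a large piece of $\mathbb Z^d$, where $d=2$ or $3$. The peak density is then $\Lambda\approx\rho^{-d}$ times the average density. The clusters line up in rows in every primitive direction $\theta\in\mathbb Z^d$. Along such a row the relative density is about $\rho^{1-d}/|\theta|$, and a sufficiently long row is a better component than a single cluster.

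Covering all the rows in one direction costs about one unit of weight. Once the roughly $q^d$ directions with $|\theta|\le q$ have been used, the fit has a background of relative height $q^d$. New rows remain attractive until $q^d\approx\rho^{1-d}/q$, and this gives

$$W\approx q^d\approx\Lambda^{(d-1)/(d+1)}.$$

The exponent is $1/3$ in the plane and $1/2$ in space. By Theorem 2.2(i), further dimensions cannot increase it. The same grid is the classical extremal configuration for the theorem of Szemerédi and Trotter (1983), and it was adapted to tubes by Wolff (1999).

The proof shows that the weight $cq^d$ is accumulated while every fitted component is still more than $q$ lattice spacings long. A run that is stopped when the ratios reach one has therefore not found a single cluster, although neighboring clusters are $1/\rho$ standard deviations apart.

## 4 Summary

We have determined how large the sum of the mixing ratios can become in greedy least squares fitting of normal mixtures. For the large-sample algorithm (2), the conclusions are as follows:

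- The completed fit lies above the true density, and the ratios sum to more than one unless that density is normal.
- On the line the sum is controlled by an entropy, under (3) or, in the Euclidean metric, for any finite normal mixture.
- Over $\mathcal F_k(\Lambda)$ the worst-case growth exponent is $1/3$ in the plane and $1/2$ in all higher dimensions.
- The polynomial growth is due to elongated components. For $\alpha<1$ and under (3), bounding their condition numbers restores the logarithmic bound in every dimension (see the Remark in Appendix B.1).

We do not know whether the factor $L^\varepsilon$ in the plane or the logarithmic gap in higher dimensions can be removed. Finite-sample effects have not been considered, and the lower bounds do not cover local searches started near the true clusters.

## A Properties of a run

We write $\varphi_\Sigma$ for the centered normal density with covariance $\Sigma$, $g(A)$ for $\int_Ag$, and $|A|$ for Lebesgue measure.

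**Lemma A.1.** *The minimum in (2) is attained. The numbers $\gamma_i=\|p_ig_i\|$ are non-increasing and square summable, and*

$$\gamma_i=\frac{\langle f-F_{i-1},g_i\rangle}{\|g_i\|}=\max_{g\in\mathcal G}\frac{\langle f-F_{i-1},g\rangle}{\|g\|},\qquad \langle f-F_i,g_i\rangle=0. \tag{4}$$

*Every subsum $G$ of $\sum p_ig_i$ satisfies*

$$\|G\|^2\le2\langle G,f\rangle. \tag{5}$$

*If $G_\gamma$ is the sum of the terms with $\gamma_i>\gamma>0$, then*

$$\langle f-G_\gamma,g\rangle\le\gamma\|g\|\ \text{ for all }g\in\mathcal G,\qquad \langle f,g_i\rangle>\gamma\|g_i\|\ \text{ for the terms of }G_\gamma. \tag{6}$$

*Proof.* Minimizing over $p$ reduces (2) to the maximization in (4). When the mean and covariance of $g$ leave every compact subset of the parameter space, $g(B)/\|g\|_2\to0$ for each ball $B$. Hence $g/\|g\|\to0$ weakly, and a positive supremum is attained. The residuals decrease pointwise, so the $\gamma_i$ are non-increasing, and $\sum\gamma_i^2\le\|f\|^2$ by Pythagoras' theorem. This also gives (6). For a finite subsum over a set $S$,

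$$\|G\|^2\le2\sum_{i\in S}p_i\langle g_i,F_i\rangle=2\langle G,f\rangle,$$

and monotone convergence completes the proof. □

*Proof of Theorem 2.1.* By (5), the increasing limit $F$ has $\|F\|\le2\|f\|$, so the convergence holds in norm. By (4), $\langle f-F,g\rangle\le0$ for all $g\in\mathcal G$. Letting $g$ shrink to a point gives $F\ge f$ almost everywhere, and so $W=\int F\ge1$, with equality only if $F=f$. In that case $\langle F-F_1,g_1\rangle=0$ by (4), which forces $f=F_1$. Finally, $\|f-F_i\|$ decreases to $\|f-F\|$. □

Define the *level* $\ell_i$ of the $i$th component as a median of $w(X)F_i(X)$, where $X$ has density $g_i$. By Markov's inequality and (4),

$$\ell_i\le2\langle f,g_i\rangle. \tag{7}$$

The next lemma is a version of the familiar packing argument for sparse families (e.g. Lerner and Nazarov, 2019).

**Lemma A.2.** *Let $h\ge0$ be measurable. The components with $g_i\{h\ge\ell_i\}\ge3/4$ have total weight at most $4\int h/w$.*

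*Proof.* Each such component has $g_i\{wF_i\le h\}\ge1/4$. For fixed $x$, the indices with $w(x)F_i(x)\le h(x)$ form an initial segment. Hence $\sum_ip_ig_i\mathbf 1_{\{wF_i\le h\}}\le h/w$ pointwise, and it remains to integrate. □

We now use global optimality. The construction is that of balayage for the heat equation (Doob, 1984).

**Lemma A.3.** *There is a constant $c_0>0$ with the following property. Let $t$ be an affine function that has the standard normal distribution under $g_i$. Let $Z\subset\mathbb R$ be the union of $\{|t|\ge b\}$ and at most $m$ intervals of length at most $s$, where $b,m\ge1$ and $e^{-b^2/2}+ms^{1/3}\le c_0$. Then*

$$\int_{\{t(x)\notin Z\}}fg_iw\ge\ell_i/8.$$

*Proof.* Write $X=\mu+A(B_1,Y)$, where $X$ has density $g_i$, $B$ is a standard Brownian motion, $Y$ is an independent standard normal vector in $\mathbb R^{k-1}$, and $t(X)=B_1$. For $u<1$, let $g_{u,y}\in\mathcal G$ be the conditional density of $X$ given $B_u=y$. We claim that

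$$\|g_{u,y}\|\le C(1-u)^{-1/4}(1+|y|)^{k\beta}\|g_i\|,\qquad\beta=3/2-\alpha. \tag{8}$$

Indeed, $\|g_{u,y}\|_2=(1-u)^{-1/4}\|g_i\|_2$. Moreover $w(\mu+Az)=P(z)^\beta$ for a positive polynomial $P$ of degree at most $2k$. Let $|P|$ be the largest absolute value of its coefficients. Compactness of the unit sphere in the space of such polynomials gives $\|g_i\|^2\ge c|P|^\beta\|g_i\|_2^2$. The bound $P(z)\le C|P|(1+|z|)^{2k}$ gives $\|g_{u,y}\|^2\le C|P|^\beta(1+|y|)^{2k\beta}\|g_{u,y}\|_2^2$. This proves (8).

We may take the intervals closed and of length $s\le1/2$. For each of them, say $J$, let $\tau_J$ be the first time $u\ge1-s^2$ with $B_u\in J$. Let $\tau$ be the minimum of these times and the hitting times of $\pm b$. On the event $\Omega=\{\tau\ge1\}$ we have $B_1\notin Z$ almost surely.

If $T$ is the time at which a Brownian motion first hits a point at distance $a$, the first passage decomposition of the heat kernel gives

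$$\mathbb E[(u-T)^{-1/2};T<u]=u^{-1/2}e^{-a^2/(2u)}.$$

Consequently,

$$\mathbb E[(1-\tau_J)^{-1/2};\tau_J<1]=s^{-1}\,\mathbb E\exp\Big(-\frac{\operatorname{dist}(B_{1-s^2},J)^2}{2s^2}\Big)\le2 .$$

Since $1-\tau_J\le s^2$, it follows that

$$\kappa:=\mathbb E[(1-\tau)^{-1/3};\tau<1]\le2e^{-b^2/2}+2ms^{1/3}\le2c_0.$$

Put $r=(f-F_{i-1})w$. The strong Markov property, (4), (8) and Hölder's inequality give

$$\mathbb E[r(X);\tau<1]\le\gamma_i\,\mathbb E[\|g_{\tau,B_\tau}\|;\tau<1]\le C\kappa^{3/4}\gamma_i\|g_i\|.$$

Choose $c_0$ so small that $C\kappa^{3/4}\le1/2$ and $\mathbb P(\tau<1)\le\kappa\le1/4$. As $\mathbb E\,r(X)=\gamma_i\|g_i\|=\mathbb E\,(p_ig_iw)(X)$, we obtain

$$\mathbb E[r(X);\Omega]\ge\tfrac12\mathbb E[(p_ig_iw)(X);\Omega].$$

Therefore

$$\mathbb E[(fw)(X);\Omega]\ge\tfrac12\mathbb E[(F_iw)(X);\Omega]\ge\tfrac12\big(\tfrac12-\tfrac14\big)\ell_i.\qquad\square$$

**Lemma A.4.** *Assume (3). If $\ell_i\ge1$, the means and standard deviations of all coordinates of $g_i$ are at most $C$ in absolute value. For every $\ell\ge1$,*

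$$\sum_{\ell_i\le\ell}p_i\le C\ell. \tag{9}$$

*Proof.* Fix constants $b,s$ admissible in Lemma A.3 with $m=1$, and let $\eta=s/(4b)$. Let $R_i$ be the largest of the absolute means and standard deviations. Suppose that it is attained by the coordinate $x_j$, with mean $\mu$ and standard deviation $\sigma$, and put $t=(x_j-\mu)/\sigma$.

If $R_i\le2b\sigma$, the slab $|x_j|\le\eta R_i$ corresponds to a $t$-interval of length at most $s$. Otherwise $R_i=|\mu|$ and the slab lies in $\{|t|\ge b\}$. In both cases Lemma A.3 and (3) give

$$\ell_i\le8\sup_{|x_j|>\eta R_i}fw\le Ce^{-\eta R_i}\quad\text{whenever }\eta R_i\ge1.$$

This proves the first claim. Since $g_i\{|x|\le CR_i\}\ge3/4$, the bound (9) follows from Lemma A.2 with $h(x)=\ell\,\mathbf 1_{\{|x|\le C\}}+Ce^{-c|x|}$. □

## B Proofs of Theorems 2.2 and 2.3

Under (3) we have $fw\le C(1+f)$, which we use without further comment.

### B.1 The bounds (i) and (ii)

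By (7) and (5), the components with $\ell_i>\ell$ have total weight at most $2\langle F,f\rangle/\ell\le4\|f\|^2/\ell$. Combining this with (9) for $\ell=1+\|f\|$ proves (i).

Let $k=1$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. If $\ell<\ell_i\le2\ell$ and $\ell$ exceeds a suitable constant, then $\int fg_i\ge c\ell$ by (7). For $x$ within two standard deviations $\sigma_i$ of the mean, $g_i\le C\varphi_{2\sigma_i^2}(\cdot-x)$, and so $\mathcal Mf(x)>c\ell$. Lemma A.2 and the weak type inequality for $\mathcal M$ (Stein, 1970, Chapter I) give

$$\sum_{\ell<\ell_i\le2\ell}p_i\le8\ell\,|\{\mathcal Mf>c\ell\}|\le C\int_{\{f>c\ell/2\}}f.$$

Summing over dyadic $\ell$, and using (9) for the low levels, proves (ii). □

*Remark.* If $\alpha<1$, then $1/w$ is integrable and (9) follows directly from Lemma A.2 with $h=\ell$. The above proofs then use only $\langle f-F_i,g_i\rangle=0$, so (i) and (ii) also hold for local minimizers. Moreover, the proof of (ii) works in every dimension if the covariance matrices are restricted to have condition numbers at most $\kappa$. The constant then depends on $\kappa$.

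### B.2 The entropy bound

Let $w=1$ and $f=\sum\pi_jf_j$, where $f_j$ has mean $a_j$, and put $\pi=\sum\pi_j\delta_{a_j}$. Fix $b,s$ admissible in Lemma A.3 with $m=1$, and let $\eta=s/16$.

For a dyadic interval $I$, let $I^*$ be the concentric interval of length $(2b+4)|I|$. Among the means in $I^*$, if there are any, let $x_I$ maximize $\pi(B(x,\eta|I|))$. Call $j$ *exposed at* $I$ if $a_j\in I^*$ and $|a_j-x_I|>2\eta|I|$.

If $j$ is exposed at $I$, the balls of radius $\eta|I|$ about $a_j$ and $x_I$ are disjoint, and the second is at least as heavy as the first. Hence

$$\pi(B(a_j,C|I|))\ge2\pi(B(a_j,\eta|I|)).$$

These masses lie between $\pi_j$ and $1$, so this can happen for at most $C\log(1/\pi_j)$ dyadic lengths. Thus $j$ is exposed at no more than $C\log(1/\pi_j)$ intervals.

Given a component $g_i$ with mean $\mu$ and standard deviation $\sigma$, choose a dyadic $I\ni\mu$ with $\sigma\le|I|<2\sigma$. Let

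$$D=[\mu-b\sigma,\mu+b\sigma]\setminus B(x_I,4\eta|I|),$$

where nothing is removed if $x_I$ is undefined. By Lemma A.3, $\ell_i\le8\sum_j\pi_j\int_Df_jg_i$.

For an exposed $j$ the integral is at most $C/|I|$. For any other $j$ we have $\operatorname{dist}(a_j,D)\ge\eta|I|$. Then $|y-a_j|\ge c|x-a_j|$ for all $y\in D$ and $x\in I^*$, and the integral is at most $f_j(a_j+c(x-a_j))$. It follows that $\ell_i\le h$ on $I^*$, where

$$h(x)=8\sum_j\pi_jf_j\big(a_j+c(x-a_j)\big)+C\sum_I\frac{\mathbf 1_{I^*}(x)}{|I|}\sum_{j\text{ exposed at }I}\pi_j .$$

As $g_i(I^*)\ge3/4$, Lemma A.2 gives $W\le4\int h\le C(1+\sum\pi_j\log(1/\pi_j))$. □

### B.3 The plane

We identify the line $l(x)=ux+v$, $|u|\le1$, with the point $(u,v)$. The following result is Theorem 1.5 of Wang and Wu (2025) with $t=1$, in which case the additional factor in that theorem is bounded. It extends Wang and Wu (2024, Theorem 2.1) and relies on the Furstenberg set estimate of Orponen and Shmerkin (2023) and Ren and Wang (2023).

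**Theorem B.1 (Wang and Wu).** *Fix $0<\varepsilon_2<\varepsilon_1<1$, $\varepsilon>0$, $A\ge1$ and a disc in the plane. Let $\mathcal L$ be a $\delta$-separated set of lines with at most $Ar/\delta$ members in any square of side $r\in[\delta,1]$. For $l\in\mathcal L$, let $Y(l)$ be a union of $\delta$-discs contained in the fixed disc and in the $\delta$-neighborhood of $l$. Suppose that $|Y(l)|\ge\lambda\delta$, and that $|Y(l)\cap J|\le A\delta^{\varepsilon_2}|Y(l)|$ for every piece $J$ of that neighborhood of length $\delta^{\varepsilon_1}$. Then*

$$\Big|\bigcup_lY(l)\Big|\ge c\,\delta^{\varepsilon+\varepsilon_1/2}\lambda^{1/2}\sum_l|Y(l)|,$$

*where $c>0$ depends only on the fixed quantities.*

We need a version for functions and measures, which we obtain by random sampling.

**Lemma B.2.** *Let $0<\varepsilon\le1/10$, let $1/\delta$ be a sufficiently large integer, and let $\lambda\ge\delta^{1/4}$. Let $\psi:[0,1]\times\mathbb R\to[0,1]$ have Lipschitz constant at most $\delta^{-1/4}$. Let $\nu$ be a finite measure on lines that gives mass at most $r$ to every square of side $r\in[\delta,1]$. Suppose that $\nu$-almost every line satisfies*

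$$\int_{[0,1]\setminus Z}\psi(x,l(x))\,dx\ge\lambda \tag{10}$$

*for every union $Z$ of at most $m=\delta^{-\varepsilon/4}$ intervals of length at most $\delta^\varepsilon$. Then the total mass of $\nu$ satisfies $|\nu|\le C\delta^{-3\varepsilon}\lambda^{-3/2}\int\psi$.*

*Proof.* By splitting the range of $v$ into unit intervals, it suffices to treat $0\le v<1$, with $\psi$ integrated over the box $[0,1]\times[-2,3]$.

*Choice of lines.* In each grid $\delta$-square of positive mass, pick a line that satisfies (10). Keep these lines independently, each with probability $\delta^{\varepsilon-1}$ times the mass of its square. A grid-aligned square of side $r\le1$ then contains on average at most $\delta^\varepsilon r/\delta$ lines. With $A=4/\varepsilon$, the probability that it contains $Ar/\delta$ or more is at most $(e\delta^\varepsilon/A)^{Ar/\delta}\le\delta^4$. There are $O(\delta^{-3})$ such squares.

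If $\delta^{\varepsilon-1}|\nu|\ge8$, Chebyshev's inequality shows that at least half the expected number of lines are kept with probability at least $1/2$. Otherwise we take a single line. After passing to one of the four parity classes of grid squares, we have a family $\mathcal L$ as in Theorem B.1 with $\#\mathcal L\ge c\delta^{\varepsilon-1}|\nu|$.

*Choice of the sets $Y(l)$.* Mark each grid $\delta$-square of the box independently, with probability equal to the minimum of $\psi$ on it. With probability at least $1/2$, the marked area is at most $2\int\psi$.

Divide $[0,1)$ into blocks $J$ of consecutive columns, of lengths between $\delta^\varepsilon/2$ and $\delta^\varepsilon$. Let $n_J(l)$ count the points $(j\delta,l(j\delta))$, $j\delta\in J$, that lie in marked squares. By Hoeffding's inequality and the Lipschitz bound, with probability tending to one,

$$\delta n_J(l)\ge\int_J\psi(x,l(x))\,dx-2\delta^{0.45}\quad\text{for all }l\in\mathcal L\text{ and all }J.$$

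Fix a marking with both properties. For each line the errors add up to at most $\lambda/2$.

From each block take $\min\{n_J(l),\lceil\lambda/(m\delta)\rceil\}$ of the counted points, and let $Y(l)$ be the union of the $\delta$-discs about them. At least $\lambda/(2\delta)$ points are taken. This is clear if at least $m$ blocks reach the cap, and otherwise it follows from (10), with $Z$ the union of those blocks. Hence $|Y(l)|\ge c\lambda\delta$, while a piece of length $\delta^\varepsilon$ contains area at most $C\lambda\delta/m$.

Theorem B.1, with $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon/4$, now gives

$$C\int\psi\ge\Big|\bigcup_l Y(l)\Big|\ge c\,\delta^{3\varepsilon/2}\lambda^{3/2}\delta\,\#\mathcal L\ge c\,\delta^{3\varepsilon}\lambda^{3/2}|\nu|.\qquad\square$$

*Proof of Theorem 2.2(iii).* We may assume that $\varepsilon\le1/10$ and that $L$ is large. Put $b=\log L$ and $\delta=1/\lceil L^8\rceil$. Fix $\ell\ge b^3$ and consider the components with $\ell<\ell_i\le2\ell$. By symmetry it suffices to treat those whose first coordinate has the larger variance. Write

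$$g_i(x,y)=\varphi_{\sigma_i^2}(x-\mu_i)\,\varphi_{\varsigma_i^2}(y-l_i(x)).$$

The line $l_i$ has slope in $[-1,1]$, and $\varsigma_i\le\sigma_i\le C$ by Lemma A.4. The parallelogram

$$P_i=\{|x-\mu_i|\le b\sigma_i,\ |y-l_i(x)|\le b\varsigma_i\}$$

has $g_i(P_i)\ge1-1/L$. By Lemma A.2, for every measurable set $V$,

$$\sum_{P_i\subset V}p_i\le8\ell|V|. \tag{11}$$

If $b\sigma_i\le1/L$, then $f$ varies by at most $C$ on $P_i$, and (7) shows that $f\ge c\ell$ there. By (11), these components have total weight at most $C$.

For each remaining component, let $a$ and $\omega$ be the smallest powers of two with $a\ge2b\sigma_i$ and $\omega\ge\max(b\varsigma_i,1/L)$. There are $O(b^2)$ possible pairs $(a,\omega)$. Fix one, and define the density

$$f_\omega(x,y)=\frac1{4\omega}\int_{-2\omega}^{2\omega}f(x,y+z)\,dz.$$

For all $x$ and all $|z|\le\omega$ we have

$$\int f(x,y)\,\varphi_{\varsigma_i^2}(y-l_i(x))\,dy\le Cb\,f_\omega(x,l_i(x)+z)+C. \tag{12}$$

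To see this, note that the range $|y-l_i(x)|>b\varsigma_i$ contributes at most $\Lambda/L\le1$, and that the remaining range lies in the averaging window. If $b\varsigma_i\ge1/L$, the normal density is at most $2b/\omega$. Otherwise $f$ varies by at most $8$ over the window.

Each interval $[\mu_i-b\sigma_i,\mu_i+b\sigma_i]$ lies in some $[ja,(j+2)a]$ with $j\in\mathbb Z$. Fix $j$, and let $\Sigma$ be the vertical strip over this interval. Map $\Sigma$ onto $[0,1]\times\mathbb R$ by a translation and a dilation by $1/(2a)$, and let $\psi$ be the image of $f_\omega/\Lambda$. Its Lipschitz constant is at most $CbL\le\delta^{-1/4}$. Define $\nu$ by spreading the mass $p_i/(C_1\ell a^2)$ uniformly over the images of the lines $l_i+z$, $|z|\le\omega$, for each component assigned to $\Sigma$. By (9), $\nu$ is finite. We verify the other hypotheses of Lemma B.2.

A square of side $r\le1$ receives at most the fraction $\min(1,ra/\omega)$ of the mass of any one component. The components that contribute have their $P_i$ inside a common parallelogram of area $Ca(ra+\omega)$. By (11), the square has mass at most $r$ if $C_1$ is a large enough constant.

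Next, apply Lemma A.3 with $t=(x-\mu_i)/\sigma_i$, $m=\delta^{-\varepsilon/4}$ and $s=8b\delta^\varepsilon$. These values are admissible for large $L$. Combining the lemma with (12) and the bound $\varphi_{\sigma_i^2}\le4b/a$, we get (10) with $\lambda=c\ell/(b^2\Lambda)\ge\delta^{1/4}$.

Since $\int\psi=(4a^2\Lambda)^{-1}\int_\Sigma f_\omega$, Lemma B.2 bounds the weight assigned to $\Sigma$ by

$$C\delta^{-3\varepsilon}b^3(\Lambda/\ell)^{1/2}\int_\Sigma f_\omega .$$

Summing over $j$ and over the pairs $(a,\omega)$ gives

$$\sum_{\ell<\ell_i\le2\ell}p_i\le C+C\delta^{-3\varepsilon}b^5(\Lambda/\ell)^{1/2}.$$

By (7), all levels are at most $C\Lambda$. Sum over $\ell=2^jb^3\Lambda^{1/3}$, $j\ge0$, and use (9) for the lower levels. The result is $W\le CL^{25\varepsilon}\Lambda^{1/3}$, and $\varepsilon$ was arbitrary. □

## C Proof of Theorem 2.4

### C.1 The line

Let $\beta=\log2/\log3>1/2$ and $H_j=(3/2)^j$. Let $V_j$ be the set of left endpoints of the $2^j$ intervals at stage $j$ of the Cantor construction in $[-1/2,1/2]$. Put

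$$f_j=2^{-j}\sum_{v\in V_j}\varphi_{9^{-j}}(\cdot-v),\qquad f=f_n.$$

Then $f\le CH_n$, and its Lipschitz constant is at most $C3^nH_n\le CH_n^4$. For large $\Lambda$ we can therefore choose $n\ge c\log\Lambda$ with $f\in\mathcal F_1(\Lambda)$. Here $K=2^n$.

Let $\tilde f_j$ be $f_j$ with the variances doubled, so that $wf_j\le C\tilde f_j\le CH_j$. An interval of length $r\ge3^{-n}$ contains at most the fraction $Cr^\beta$ of $V_n$. Hence

$$\tilde f_n*\varphi_{\sigma^2}\le C\sigma^{\beta-1}\quad\text{for all }\sigma>0. \tag{13}$$

Fix $1\le j\le n$, put $\rho=3^{-j}$, and let $G=G_\gamma$ with $\gamma=c_1\rho^{\beta-1/2}$. We have $\langle f,f_j\rangle\ge cH_j$, and $f_j$ is an average of normal densities of norm at most $C\rho^{-1/2}$. For a small constant $c_1$, (6) therefore gives

$$\langle G,f_j\rangle\ge cH_j. \tag{14}$$

By (13), a normal density $g$ with standard deviation $\sigma$ has $\langle f,g\rangle/\|g\|\le C\sigma^{\beta-1/2}$. Thus (6) shows that every component of $G$ has $\sigma\ge c\rho$, and so $G\le C\,G*\varphi_{\rho^2}$. By (5) and (13),

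$$\|G\|^2\le C\int G\,(\tilde f_n*\varphi_{\rho^2})\le C\|G\|H_j^{1/2},$$

that is, $\|G\|^2\le CH_j$.

For a small constant $c_2$, the set $\{G<c_2H_j\}$ contributes at most $cH_j/2$ to the inner product in (14). The Cauchy–Schwarz inequality on its complement gives

$$cH_j\le CH_j\|G\|\,|\{G\ge c_2H_j\}|^{1/2}.$$

Since $F\ge G$, we have $|\{F\ge c_2H_j\}|\ge c/H_j$ for every $j\le n$. Consequently

$$W=\int_0^\infty|\{F>u\}|\,du\ge cn.\qquad\square$$

### C.2 Higher dimensions

Let $d=\min(k,3)$. For small $\rho>0$ put $n=\lceil\rho^{-7}\rceil$, $\Gamma=\mathbb Z^d\cap[-n/2,n/2)^d$ and $K=n^d$. Take the equally weighted normal mixture with means $(v/n,0)$, $v\in\Gamma$, and covariance

$$\operatorname{diag}\big((\rho/n)^2I_d,\ \sigma_0^2I_{k-d}\big),\qquad\sigma_0^{-2}=C_0\log(1/\rho).$$

For a large constant $C_0$ it satisfies (3). It is bounded by $C\rho^{-d}\sigma_0^{d-k}$, and we choose $\rho$ so that this bound equals $\Lambda$. Its Lipschitz constant is at most $C\Lambda n/\rho\le\Lambda^6$. Define

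$$q=\rho^{-1/3}\ \ (d=2),\qquad q=(\rho\log(1/\rho))^{-1/2}\ \ (d=3),\qquad E=(q/\rho)^{d-1}.$$

All the assertions for $k\ge2$ follow once we show that $W\ge cq^d$.

Change to coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{k-d}$ in which the original point is $(x/n,\sigma_0y)$, and multiply the density by $K$. This multiplies every $p_i$ by $K$, and (5) and (6) remain valid. The weight now satisfies $1\le w\le C(1+|x|/n+|y|)^C$. With

$$A_\Sigma(x)=\sum_{v\in\Gamma}\varphi_\Sigma(x-v),\qquad\Psi_\Sigma(x)=\sum_{v\in\mathbb Z^d}\varphi_\Sigma(x-v),$$

the target is $f=A_{\rho^2I}(x)\varphi_I(y)$, and $wf\le CA_{2\rho^2I}(x)\varphi_{2I}(y)$. For $k\le3$ the variable $y$ is absent.

Let $\Theta_q$ contain one of each pair $\pm\theta$ of primitive vectors of $\mathbb Z^d$ with $|\theta|\le q$. Then $cq^d\le\#\Theta_q\le Cq^d$ and $\sum_{\Theta_q}|\theta|^{-1}\le Cq^{d-1}$.

Counting separated points shows that

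$$\Psi_\Sigma\le C(\det\Sigma)^{-1/2}\quad\text{if }v^{\mathsf T}\Sigma^{-1}v\ge1/8\text{ for all }v\in\mathbb Z^d\setminus\{0\}. \tag{15}$$

This applies to $\Sigma_\theta=4(\rho^2I+\theta\theta^{\mathsf T})$ for $\theta\in\Theta_q$, because a lattice point off the line $\mathbb R\theta$ is at distance at least $1/|\theta|\ge\rho$ from it. Using also Poisson summation, we get

$$\Psi_{\Sigma_\theta}\le\frac{C\rho^{1-d}}{|\theta|},\qquad\sum_{\xi\in\mathbb Z^d,\ \xi\perp\theta}e^{-8\pi^2\rho^2|\xi|^2}\le\Psi_{\Sigma_\theta}(0)\le\frac{C\rho^{1-d}}{|\theta|}. \tag{16}$$

*Step 1: a test function.* Put

$$S_\theta=\rho^2I+n^2\theta\theta^{\mathsf T}/|\theta|^2,\qquad\Phi_\theta=A_{S_\theta}(x)\varphi_I(y),\qquad\Phi=\sum_{\theta\in\Theta_q}\Phi_\theta.$$

We claim that

$$\|\Phi\|^2\le CKE. \tag{17}$$

Since $w\Phi_\theta\le Ce^{-c(|x|^2/n^2+|y|^2)}\Psi_{2S_\theta}(x)$, it is enough to bound the integral of $(\sum_\theta\Psi_{2S_\theta})^2$ over $[0,1]^d$ by $CE$. The Fourier coefficients of $\Psi_{2S_\theta}$ are $\exp(-4\pi^2\xi^{\mathsf T}S_\theta\xi)$. Those with $\xi\cdot\theta\ne0$ sum to at most $C\rho^{-d}e^{-n^2/q^2}\le1$. Let $N(\xi)$ be the number of $\theta\in\Theta_q$ orthogonal to $\xi$. By Parseval's identity the integral is at most

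$$Cq^{2d}+2\sum_{\xi\ne0}N(\xi)^2e^{-8\pi^2\rho^2|\xi|^2}.$$

Here $q^{2d}\le E$. The terms with $N(\xi)=1$ contribute at most $CE$, by (16). If $d=2$ there are no others.

If $d=3$, write $\xi=j\xi_0$ with $\xi_0$ primitive. The planar lattice $\xi_0^\perp\cap\mathbb Z^3$ has covolume $|\xi_0|$. When $N(\xi)\ge2$, it has two independent vectors of length at most $q$. Thus $|\xi_0|\le q^2$, and $N(\xi)\le Cq^2/|\xi_0|$ by Pick's theorem. Summing first over $j\neq0$, these terms contribute at most

$$C\sum_{0<|\xi_0|\le q^2}\frac{q^4}{|\xi_0|^2}\cdot\frac1{\rho|\xi_0|}\le\frac{Cq^4\log q}{\rho}\le CE.$$

This proves (17).

*Step 2: the fit is large on the clusters.* We have

$$\langle f,\Phi_\theta\rangle\ge c\sum_{v,v'\in\Gamma}\varphi_{\rho^2I+S_\theta}(v-v').$$

There are at least $cKn/|\theta|$ pairs with $v-v'\in\mathbb Z\theta$ and $|v-v'|\le n$, and each contributes at least $c\rho^{1-d}/n$. Hence $\langle f,\Phi_\theta\rangle\ge cK\rho^{1-d}/q$.

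The function $\Phi_\theta$ is a sum of $K$ normal densities, each of norm at most $C(n\rho^{d-1})^{-1/2}$. Let $G=G_\gamma$, where

$$\gamma=c_1n^{1/2}\rho^{(1-d)/2}/q$$

and $c_1$ is a small constant. By (6), $\langle G,\Phi_\theta\rangle\ge cK\rho^{1-d}/q$, and so $\langle G,\Phi\rangle\ge cKE$. Together with (17) and (5), this gives

$$\langle G,f\rangle\ge\tfrac12\|G\|^2\ge cKE. \tag{18}$$

*Step 3: every component of $G$ is long.* Let $g\in\mathcal G$, and let $V$ be its conditional covariance of $x$ given $y$. If $V\le q^2I$, then $\int g\,dx\le Cq^{d/2}(\int g^2dx)^{1/2}$ for each $y$. Since $wf\le C\rho^{-d}\varphi_{2I}(y)$, it follows that

$$\langle f,g\rangle\le C\rho^{-d}q^{d/2}\|g\|<\gamma\|g\|$$

for small $\rho$, by the choice of $n$. By (6), each component $g$ of $G$ therefore has a unit vector $e\in\mathbb R^d$ with $e^{\mathsf T}V^{-1}e<q^{-2}$.

For $0\le s\le q$, adding $s^2ee^{\mathsf T}$ to the covariance of $g$ at most doubles its determinant. So $g$ is at most $\sqrt2$ times the density obtained in this way. Moving this convolution from $g$ to the bound for $wf$ yields

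$$\langle f,g\rangle\le C\int g(x,y)\,A_{2\rho^2I+s^2ee^{\mathsf T}}(x)\,\varphi_{2I}(y)\,dx\,dy. \tag{19}$$

*Step 4: the short directions do not account for (18).* Let $Q=\eta q$, where $\eta<1/2$ is a constant to be chosen. For each component $g$ of $G$, consider the cylinder

$$\{x:\ |x\cdot e|\le Q,\ |x-(x\cdot e)e|\le\rho\}.$$

If it contains no non-zero lattice point, then (19) with $s=Q$ and (15) give $\langle f,g\rangle\le C\rho^{1-d}/Q$.

Otherwise it contains some $\theta\in\Theta_{2Q}$, and we assign $g$ to one such $\theta$. Take $s=|\theta\cdot e|\ge|\theta|/2$. Then $2\rho^2I+s^2ee^{\mathsf T}\le\Sigma_\theta$, and the two determinants are comparable. Hence (19) gives

$$\langle f,g\rangle\le C\int gU_\theta,\qquad U_\theta=A_{\Sigma_\theta}(x)\varphi_{2I}(y).$$

Since $\int U_\theta=K$, (16) shows that $\|U_\theta\|_2^2\le CK\rho^{1-d}/|\theta|$. Let $G^\theta$ be the subsum of $G$ assigned to $\theta$. By (5),

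$$\langle G^\theta,f\rangle\le C\|G^\theta\|\,\|U_\theta\|_2\le C\langle G^\theta,f\rangle^{1/2}\|U_\theta\|_2,$$

so that $\langle G^\theta,f\rangle\le CK\rho^{1-d}/|\theta|$. Summing over $\Theta_{2Q}$ and using (18), we arrive at

$$cKE\le C\eta^{d-1}KE+\frac{C\rho^{1-d}}{\eta q}\int G,$$

where $c$ and $C$ do not depend on $\eta$. Choosing $\eta$ small gives $\int G\ge cKq^d$. In the original normalization, this says that $W\ge cq^d$. □

## References

Borodin, P. A. (2021). Example of divergence of a greedy algorithm with respect to an asymmetric dictionary. *Mathematical Notes*, 109(3):379–385.

Doob, J. L. (1984). *Classical Potential Theory and Its Probabilistic Counterpart*. Springer, New York.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *The Annals of Statistics*, 15(2):880–882.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

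Lerner, A. K. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. *Expositiones Mathematicae*, 37(3):225–265.

Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. In *Advances in Neural Information Processing Systems 12*, pages 279–285. MIT Press.

Mäkinen, T. and Holmström, L. (2017). Modeling probability density through ultraspherical polynomial transformations. *Communications in Statistics – Simulation and Computation*, 46.

Mallat, S. G. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41(12):3397–3415.

Orponen, T. and Shmerkin, P. (2023). Projections, Furstenberg sets, and the ABC sum-product problem. arXiv:2301.10199.

Ren, K. and Wang, H. (2023). Furstenberg sets estimate in the plane. arXiv:2308.08819.

Scott, D. W. (2001). Parametric statistical modeling by minimum integrated square error. *Technometrics*, 43(3):274–285.

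Scott, D. W. (2004). Partial mixture estimation and outlier detection in data and regression. In *Theory and Applications of Recent Robust Methods*, pages 297–306. Birkhäuser, Basel.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Szemerédi, E. and Trotter, W. T. (1983). Extremal problems in discrete geometry. *Combinatorica*, 3:381–392.

Wang, H. and Wu, S. (2024). Restriction estimates using decoupling theorems and two-ends Furstenberg inequalities. arXiv:2411.08871.

Wang, H. and Wu, S. (2025). Two-ends Furstenberg estimates in the plane. arXiv:2509.21869.

Wolff, T. (1999). Recent work connected with the Kakeya problem. In *Prospects in Mathematics*, pages 129–162. American Mathematical Society.

Zickert, G. and Yarman, C. E. (2019). Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367.
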